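\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Marketing resource allocation over social networks: which opinion dynamics guarantee a unique equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varma, Mor\u{a}rescu, Lasaulce and Martin proved that two firms running one marketing campaign over a network with linear (DeGroot) opinion dynamics have a unique pure Nash equilibrium. We determine which $C^2$ opinion dynamics give this guarantee, in open-loop strategies, for all convex costs, compact convex action sets, initial opinions, dates, and consumer weights common to the firms. For two firms and arbitrarily many campaigns, the guarantee holds if and only if the vector field is convex when written in the logarithms of the opinions on either firm. For two firms and one campaign, followed by a purchase with an arbitrary brand bias, it holds if and only if the vector field is concave when written in the odds of either firm. If a condition fails, the corresponding class contains a game without a pure equilibrium and a game with several, both with box constraints and linear prices that depend on the agent and the campaign. For three firms and arbitrarily many campaigns, the guarantee holds exactly for DeGroot dynamics with constant external sources. The same is true for more firms under a boundary assumption, which cannot be dropped for four firms.
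\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{irms} that compete for a market reach their customers twice: directly, through targeted advertising, and indirectly, through what the customers then tell each other. An equilibrium model of this competition yields a definite prediction only if the equilibrium exists and is unique. Since the law by which opinions spread is rarely known exactly, it matters which laws have this property.

Varma, Mor\u{a}rescu, Lasaulce and Martin \cite{varma} considered two firms, one campaign, and the linear dynamics of DeGroot \cite{degroot}. Their Theorem~1, obtained from Rosen's conditions \cite{rosen}, states that the game has exactly one pure Nash equilibrium (NE). Later work enlarged the model. Repeated campaigns appear in \cite{longterm}. Christia \emph{et al.} \cite{christia} treat a static game with several advertisers through social concavity \cite{evendar}. Etesami \cite{etesami} proves that an open-loop NE exists for any number of firms and campaigns under DeGroot dynamics, by showing that a firm's revenue is convex in its rivals' spending. Bastopcu, Etesami and Ba\c{s}ar \cite{bastopcu} prove uniqueness for any number of firms when the opinions are drawn afresh before each campaign and the draws are known in advance. Recently Ghosh \cite{ghosh} showed that socially concave games with unique best responses have one NE, to which the best-response dynamics converge, and obtained sharp uniqueness conditions for static lottery contests with player-specific values.

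Wherever these works model social influence, it is linear, and we know of no necessary condition on the opinion dynamics. Here we keep the campaign rule of \cite{varma}, let the opinion dynamics be any $C^2$ vector field, and ask when every game built on it, with convex costs and compact convex action sets, has a unique NE. We obtain three answers.
\begin{itemize}
\item For \textbf{two firms and one campaign}, with an arbitrary brand bias at purchase, the exact condition is concavity of the vector field in the odds of each firm (Theorem~\ref{th:one}).
\item For \textbf{two firms and arbitrarily many campaigns}, the exact condition is convexity of the vector field in the log-opinions of each firm (Theorem~\ref{th:many}).
\item For \textbf{three firms and arbitrarily many campaigns}, only DeGroot dynamics with constant external sources qualify. This extends to more firms under a boundary assumption (Theorem~\ref{th:three}).
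\end{itemize}
Each of the first two theorems contains \cite[Th.~1]{varma}. In both, existence in all games is equivalent to there being at most one NE in all games. Whenever our conditions hold, the NE is also the only coarse correlated equilibrium. The counterexamples use prices that vary across agents and campaigns and, in Theorem~\ref{th:three}, polyhedral action sets. The sufficiency half of Theorem~\ref{th:three} is only a short step from \cite{etesami,ghosh}; the contribution there is the converse.

The conditions can be checked by differentiation. Section~\ref{sec:ex} shows, for instance, that log-linear learning always gives a duopoly a unique NE after one campaign, yet can leave it with no pure NE after several.

{\bf Notation.} We write $\one$ for a vector of ones and $e_i$, $e_{m,i}$ for the standard basis vectors and matrices. Inequalities between vectors, and scalar functions applied to vectors, are understood entrywise. A vector field is \emph{convex} (\emph{concave}) if each component is, and \emph{cooperative} if its Jacobian has nonnegative off-diagonal entries. The actions of the rivals of Firm $i$ are denoted by $a_{-i}$.

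\section{Problem statement}

There are $M\ge2$ firms and $N\ge1$ agents. The opinion of Agent $n$ in favor of Firm $i$ is $x_{n,i}$, and the state space is
\[
\X=\Big\{x\in(0,1)^{N\times M}:\ \textstyle\sum_i x_{n,i}=1\text{ for all }n\Big\}.
\]
The column $x_{\cdot,i}\in(0,1)^N$ collects the opinions on Firm $i$. The initial state is $x_0\in\X$.

\subsection{External influence model}

Campaigns take place at dates $0=t_1<\dots<t_K<T$. Firm $i$ chooses in advance a vector $a_i\in\R_{\ge0}^{NK}$, where $a_{i,n,k}$ is its spending on Agent $n$ at date $t_k$. As in \cite{varma,etesami}, campaign $k$ produces the jump
\begin{equation}\label{eq:jump}
x_{n,i}\ \longmapsto\ \frac{x_{n,i}+a_{i,n,k}}{1+\sum_j a_{j,n,k}} .
\end{equation}

\subsection{Internal influence model}

At all other times $\dot x=f(x)$. Throughout, $f$ is $C^2$ on $\X$, $\sum_if_{n,i}=0$, and solutions stay in $\X$ for all positive times. The network is encoded in $f$. DeGroot dynamics is $f_{\cdot,i}(x)=-\mathbf{L}x_{\cdot,i}$, where $\mathbf L$ is a \emph{Laplacian}, that is, $-(\mathbf Ly)_n=\sum_{m\ne n}\Omega_{nm}(y_m-y_n)$ with $\Omega_{nm}\ge0$.

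For $M=2$ each column obeys a closed equation $\dot x_{\cdot,i}=h^{(i)}(x_{\cdot,i})$, with $h^{(2)}(y)=-h^{(1)}(\one-y)$. In the odds $z=x_{\cdot,i}/(\one-x_{\cdot,i})\in(0,\infty)^N$ and in the log-opinions $\ell=\log x_{\cdot,i}\in(-\infty,0)^N$, it reads $\dot z=F^{(i)}(z)$ and $\dot\ell=G^{(i)}(\ell)$, where
\[
F^{(i)}_n(z)=(1+z_n)^2\,h^{(i)}_n\Big(\frac{z}{\one+z}\Big),\qquad
G^{(i)}_n(\ell)=e^{-\ell_n}h^{(i)}_n(e^{\ell}).
\]
The two conditions for a duopoly are:
\begin{itemize}
\item[(O)] $F^{(1)}$ and $F^{(2)}$ are concave;
\item[(L)] $G^{(1)}$ and $G^{(2)}$ are convex.
\end{itemize}

\subsection{Revenue model}

Agent $n$ has a weight $w_n>0$, and $W=\sum_nw_n$. The revenue and the utility of Firm $i$ are
\begin{equation}\label{eq:rev}
R_i(a)=\sum_nw_nx_{n,i}(T),\qquad u_i(a)=\gamma_iR_i(a)-c_i(a_i),
\end{equation}
with $\gamma_i>0$. When $M=2$ and $K=1$, we also consider a purchase that follows Luce's rule \cite{luce} with a \emph{brand bias} $\beta>0$:
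\begin{equation}\label{eq:luce}
R_1(a)=\sum_nw_n\frac{\beta x_{n,1}(T)}{\beta x_{n,1}(T)+x_{n,2}(T)},\qquad R_2=W-R_1 .
\end{equation}
For $\beta=1$ this is \eqref{eq:rev}. In all cases $\sum_iR_i=W$. Since \eqref{eq:jump} makes sense for slightly negative spending, the revenues are $C^2$ on a neighborhood of the nonnegative orthant.

\subsection{Game-theoretic formulation}

Fix $f$. A \emph{game} consists of a choice of $K$, the dates, $T$, $x_0$, $w$, the $\gamma_i$, nonempty compact convex action sets $\A_i\subset\R_{\ge0}^{NK}$, and continuous convex costs $c_i$ on $\A_i$, with utilities \eqref{eq:rev}. A \emph{one-campaign game} is defined in the same way with $M=2$, $K=1$ and revenues \eqref{eq:luce}, for some $\beta>0$.

The counterexamples will lie in smaller classes. A game is \emph{polyhedral} if each $\A_i$ is a polytope, $\gamma_i=1$, and $c_i(a_i)=\lambda_i^\top a_i$ for a vector $\lambda_i$ of positive prices. It is a \emph{box game} if moreover $\A_i=[0,\bar a_i]^{NK}$ with $\bar a_i>0$. To \emph{price out} a firm is to set its prices above all its marginal revenues, so that $a_i=0$ is strictly dominant.

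The game of \cite{varma} is the one-campaign game with DeGroot dynamics, $\beta=1$, $w=\one$, one price per firm, and a box cut by a budget constraint as action set. (We take $\gamma_i>0$, as the proof in \cite{varma} also requires.)

\begin{definition}
A \emph{coarse correlated equilibrium} (CCE) is a probability measure $\mu$ on $\prod_i\A_i$ such that $\int u_i(a)\,d\mu\ge\int u_i(a_i',a_{-i})\,d\mu$ for all $i$ and all $a_i'\in\A_i$. A profile is a \emph{pure NE} if its Dirac mass is a CCE. A game is \emph{well posed} if it has a pure NE and no other CCE.
\end{definition}

In particular, a well-posed game has exactly one NE, pure or mixed.

\section{Game-theoretic analysis}

We first prove the lemmas that give well-posedness, then those that produce counterexamples, and then the three characterizations.

\subsection{From convexity to a unique NE}

The first lemma is a strict form of the social concavity argument of \cite{evendar}; see also \cite{etesami,ghosh}.

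\begin{lemma}\label{lem:wp}
Suppose that, for each $i$ and each fixed $a_i$, $R_i$ is a strictly convex function of $\sum_{j\ne i}a_j$. Then the game is well posed.
\end{lemma}
\begin{IEEEproof}
The revenue $R_i=W-\sum_{j\ne i}R_j$ is strictly concave in $a_i$, so a pure NE $a^\star$ exists by \cite[Th.~1]{rosen}. Optimality of $a_i^\star$ along the segment to $a_i\in\A_i$ and convexity of $c_i$ give
\begin{equation}\label{eq:foc}
\nabla_{a_i}R_i(a^\star)^\top(a_i-a_i^\star)\le\big(c_i(a_i)-c_i(a_i^\star)\big)/\gamma_i .
\end{equation}
Let $E(a)=\sum_iR_i(a_i^\star,a_{-i})$. The linear map $a\mapsto(\sum_{j\ne i}a_j)_i$ is injective, so $E$ is strictly convex. Moreover $E(a^\star)=W$ and $\nabla_{a_i}E(a^\star)=-\nabla_{a_i}R_i(a^\star)$. By \eqref{eq:foc}, for $a\ne a^\star$,
\[
\sum_i\frac{u_i(a_i^\star,a_{-i})-u_i(a)}{\gamma_i}
=E(a)-W+\sum_i\frac{c_i(a_i)-c_i(a_i^\star)}{\gamma_i}>0 .
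\]
The left side has a nonpositive integral under any CCE, which is therefore concentrated at $a^\star$.
\end{IEEEproof}

No monotonicity was assumed in (O) or (L), because it follows from them.

\begin{lemma}\label{lem:coop}
Under (O) or (L), the fields $h^{(i)}$, $F^{(i)}$ and $G^{(i)}$ are cooperative.
\end{lemma}
\begin{IEEEproof}
Let $m\ne n$, and let $\varphi(s)$ be $h_n^{(1)}(y)$ as a function of $s=y_m$ alone. The conditions for the two firms imply
\[
-\frac{c\,\varphi'(s)}{s}\le\varphi''(s)\le\frac{c\,\varphi'(s)}{1-s},
\]
with $c=1$ under (L) and $c=2$ under (O). Hence $\varphi'\ge0$. The off-diagonal derivatives of the other fields are positive multiples of those of $h^{(1)}$.
\end{IEEEproof}

Convex cooperative fields are known to have convex flows \cite{keller}, a fact used with logarithmic coordinates in \cite{rantzer}. We need a version that keeps track of strict inequalities.

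\begin{lemma}\label{lem:flow}
Let $G$ be a convex cooperative $C^1$ field on an open convex set. Let $\ell,\ell',\bar\ell$ be solutions of $\dot\ell=G(\ell)$, and $d=\frac12(\ell+\ell')-\bar\ell$. If $d(0)\ge0$, then $d(t)\ge0$ for $t\ge0$, and $d_n(t)>0$ whenever $d_n(0)>0$.
\end{lemma}
\begin{IEEEproof}
By convexity, $\dot d\ge G(\bar\ell+d)-G(\bar\ell)=A(t)d$, where $A(t)=\int_0^1DG(\bar\ell+sd)\,ds$ is continuous and nonnegative off the diagonal. Its transition matrices are nonnegative with positive diagonal. Variation of constants gives the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:log}
Suppose that, between campaigns, $\ell=\log x_{\cdot,i}$ obeys a closed equation $\dot\ell=G(\ell)$ with $G$ convex and cooperative. Then, for fixed $a_i$, the revenue $R_i$ in \eqref{eq:rev} is a strictly convex function of $b=\sum_{j\ne i}a_j$.
\end{lemma}
\begin{IEEEproof}
Take $b\ne b'$, and let $\ell,\ell',\bar\ell$ be the trajectories for $b$, $b'$ and $\frac12(b+b')$. Initially $d=\frac12(\ell+\ell')-\bar\ell=0$. Campaign $k$ acts by
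\[
\ell_n\longmapsto\log(e^{\ell_n}+a_{i,n,k})-\log(1+a_{i,n,k}+b_{n,k}).
\]
This is a convex, strictly increasing function of $\ell_n$ plus a strictly convex function of $b_{n,k}$. So the campaign preserves each of the relations $d_n\ge0$ and $d_n>0$, and it makes $d_n>0$ if $b_{n,k}\ne b'_{n,k}$. With Lemma~\ref{lem:flow} we get $d(T)\ge0$ and $d(T)\neq0$. Therefore
\[
w^\top e^{\bar\ell(T)}<w^\top e^{(\ell(T)+\ell'(T))/2}\le\tfrac12\big(w^\top e^{\ell(T)}+w^\top e^{\ell'(T)}\big).
\]
A continuous, strictly midpoint convex function is strictly convex.
\end{IEEEproof}

\subsection{From local curvature to counterexamples}

The next lemma builds counterexamples from the derivatives of the revenue at zero spending. For a duopoly, write $R(a,b)$ for $R_1$, with $a=a_1$ and $b=a_2$, and put $H=\nabla^2_{bb}R(0)$ and $C=\nabla^2_{ab}R(0)$.

\begin{lemma}\label{lem:bad}
Suppose that $\nabla_aR(0)>0$, $\nabla_bR(0)<0$, and $H$ is not positive semidefinite.
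\begin{itemize}
\item[(i)] In some box game with these revenues, Firm 1 is priced out and Firm 2 has at least two best responses to $0$. This game has at least two pure NE.
\item[(ii)] If moreover $v^\top Hv>0$ for all $v\ne0$ with $Cv=0$, then some box game with these revenues has no pure NE.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Let $r=R(0,\cdot)$, and choose $\varepsilon>0$ with $\nabla r<0$ on $\A_2=[0,\varepsilon]^{NK}$. As $r$ is not convex on the interior of $\A_2$, its convex envelope $\check r$ on $\A_2$ satisfies $\check r(\bar b)<r(\bar b)$ at some interior point $\bar b$. Let $-\lambda_2$ be a subgradient of $\check r$ at $\bar b$. The point $(\bar b,\check r(\bar b))$ is a finite convex combination, with positive coefficients, of points $(b,r(b))$ with $b\in\A_2$. All these $b$ minimize $r(b)+\lambda_2^\top b$ on $\A_2$, and there are at least two of them. For each coordinate $s$, one of them has $b_s<\varepsilon$, whence $\lambda_{2,s}\ge-\partial_sr(b)>0$. Now price out Firm 1.

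(ii) Parametrize the two boxes by $a=\varepsilon\delta(\one+\alpha)$ and $b=\varepsilon(\one+v)$, with $\alpha,v\in I=[-1,1]^{NK}$. Let $\lambda_1=\nabla_aR$ and $\lambda_2=-\nabla_bR$, evaluated at the center $\alpha=v=0$. These prices are positive for small $\varepsilon$. The pure NE are the saddle points of $R-\lambda_1^\top a+\lambda_2^\top b$. Subtract from this function its value at the center and divide by $\varepsilon^2$. As $\varepsilon\to0$, the result converges uniformly on $I\times I$ to
\[
q(\alpha,v)=\tfrac12\delta^2\alpha^\top\nabla^2_{aa}R(0)\alpha+\delta\,\alpha^\top Cv+\tfrac12v^\top Hv .
\]
Let $-m_0=\min_I\frac12v^\top Hv<0$. The minimizers come in pairs $\pm v$, so
\[
\max_\alpha\min_vq\le-m_0+O(\delta^2).
\]
On the compact set $\{v\in I:v^\top Hv\le-m_0\}$ we have $\|Cv\|_1\ge c$ for some $c>0$. Taking $\alpha=\operatorname{sign}(Cv)$ on this set and $\alpha=0$ off it gives
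\[
\min_v\max_\alpha q\ge\min\{-m_0+c\delta-O(\delta^2),\,-m_0/2\}.
\]
For small $\delta$ the upper value of $q$ exceeds its lower value. With $\delta$ fixed, the gap persists for small $\varepsilon$, so there is no saddle point.
\end{IEEEproof}

With many campaigns we use the following schedule. A \emph{burst} is a sequence of $J$ campaigns with no time between them. Suppose that an agent enters a burst with opinions $y\in\R^M$ and receives the spending vectors $\xi_1,\dots,\xi_J\in\R^M$, with totals $S_k=\one^\top\xi_k$. By \eqref{eq:jump} it leaves with
\begin{equation}\label{eq:burst}
y\prod_{l=1}^J(1+S_l)^{-1}+\sum_{k=1}^J\xi_k\prod_{l=k}^J(1+S_l)^{-1}.
\end{equation}
The \emph{two-burst schedule} consists of a burst, free evolution for a time $\tau$, and a second burst, immediately after which the revenues are collected.

Coinciding dates are only a convenience. The first two derivatives of the revenues at $a=0$ are continuous in the gaps $t_{k+1}-t_k\ge0$ and $T-t_K\ge0$. Any open condition on these derivatives therefore survives when the dates are slightly \emph{separated}. The hypotheses of Lemma~\ref{lem:bad} are open; for the one in (ii), this follows from compactness of the unit sphere.

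We also use that the flow $\Psi_\tau$ of a $C^2$ field $G$ satisfies, at each fixed point of its domain and as $\tau\to0$,
\begin{equation}\label{eq:short}
D\Psi_\tau=\mathrm{Id}+\tau DG+o(\tau),\qquad D^2\Psi_\tau=\tau D^2G+o(\tau).
\end{equation}

\subsection{Nash equilibrium analysis for two firms}

\begin{theorem}\label{th:one}
For $M=2$, the following are equivalent:
\begin{itemize}
\item[(a)] condition (O) holds;
\item[(b)] every one-campaign game, with any bias $\beta>0$, is well posed;
\item[(c)] every one-campaign box game, with any bias, has at least one pure NE;
\item[(d)] every one-campaign box game, with any bias, has at most one pure NE.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $y$ be the vector of initial opinions on Firm 1.

(a)$\Rightarrow$(b). Just after the campaign, the odds of Firm 1 are $z=(y+a_1)/(\one-y+a_2)$, an injective affine function of $a_1$. Fix $a_2$, and let $z,z',\bar z$ be the trajectories for two distinct values of $a_1$ and for their midpoint. By Lemma~\ref{lem:coop}, Lemma~\ref{lem:flow} applies to $-z$, so $\bar z(T)\ge\frac12(z(T)+z'(T))$. Also $z(T)\ne z'(T)$, since flows are injective. Now $R_1=\sum_nw_n\beta z_n(T)/(1+\beta z_n(T))$ is increasing and strictly concave in $z(T)$. Thus $R_2=W-R_1$ is strictly convex in $a_1$. Exchanging the firms, and $\beta$ with $1/\beta$, shows that $R_1$ is strictly convex in $a_2$. Lemma~\ref{lem:wp} applies.

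Clearly (b) implies (c) and (d). Suppose that (O) fails, say for Firm 2. There are then $z^0$, $v$ and $w>0$ with $\sum_nw_nD^2F^{(2)}_n(z^0)[v,v]>0$: give a large weight to a component that is not concave. Take $y=\one/(\one+z^0)$. Let $z(t)$ now denote the odds of Firm 2, which equal $(\one-y+b)/(y+a)$ just after the campaign, and put $Z(a,b)=w^\top z(T)$.

For $T=0$ we have $\nabla_aZ(0)<0$ and $\nabla_bZ(0)>0$, and $\nabla^2_{ab}Z(0)=-\diag(w_n/y_n^2)$ is invertible. These properties persist for small $T>0$. By \eqref{eq:short}, the second derivative of $Z$ at $0$ in the direction $b=(y_nv_n)_n$ is $T\sum_nw_nD^2F^{(2)}_n(z^0)[v,v]+o(T)$, which is positive for small $T$. Fix such a $T$. As $\beta\to\infty$,
\[
\beta(W-R)=\sum_nw_n\frac{\beta z_n(T)}{\beta+z_n(T)}\longrightarrow Z
\]
in $C^2$ near $0$. For large $\beta$ both parts of Lemma~\ref{lem:bad} apply, the second because $C$ is invertible. So (c) and (d) fail.
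\end{IEEEproof}

For many campaigns no bias is needed in the converse. A firm can spread a change in its spending over a long burst, which removes most of the curvature of the campaign rule, and cancel the first-order effect in a second burst. The curvature of the opinion dynamics then decides the sign of the Hessian.

\begin{theorem}\label{th:many}
For $M=2$ and revenues \eqref{eq:rev}, the following are equivalent, the number of campaigns being arbitrary:
\begin{itemize}
\item[(a)] condition (L) holds;
\item[(b)] every game is well posed;
\item[(c)] every box game has at least one pure NE;
\item[(d)] every box game has at most one pure NE.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Lemmas \ref{lem:coop}, \ref{lem:log} and \ref{lem:wp} give (a)$\Rightarrow$(b), and (b) implies (c) and (d). Suppose that (L) fails, say for $G=G^{(1)}$. Choose $\ell^0$, $v$ and $w>0$ with
\[
\Gamma:=\sum_nw_ne^{\ell^0_n}D^2G_n(\ell^0)[v,v]<0 .
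\]
Let the initial opinions on Firm 1 be $e^{\ell^0}$. We verify all hypotheses of Lemma~\ref{lem:bad} for a two-burst schedule. Separating the dates then shows that (c) and (d) fail.

\emph{Step 1: the Hessian $H$.} Let $\nu$ range over the $2N$ pairs (agent, burst), and write the actions as $a_{\nu,k}$ and $b_{\nu,k}$, with $1\le k\le J$. For $B=(B',B'')\in\R^{2N}$ near $0$, define
\[
V_\tau(B)=\sum_nw_n\exp\big(\Psi_{\tau,n}(\ell^0-B')-B''_n\big),
\]
where $\Psi_\tau$ is the flow of $G$. By \eqref{eq:burst}, $R(0,b)$ is the value of $V_\tau$ at $(\sum_k\log(1+b_{\nu,k}))_\nu$. Put $\pi_\nu=-\partial_\nu V_\tau(0)$ and $Q_\tau(B)=D^2V_\tau(0)[B,B]$. Then
\begin{equation}\label{eq:H}
b^\top Hb=Q_\tau(B)+\sum_\nu\pi_\nu\sum_kb_{\nu,k}^2,\qquad\text{where } B_\nu=\sum_kb_{\nu,k}.
\end{equation}

\emph{Step 2: choice of $\tau$ and $J$.} The function $V_0(B)=\sum_nw_ne^{\ell_n^0-B_n'-B_n''}$ is convex, with negative partial derivatives. By \eqref{eq:short}, the curve $s\mapsto\Psi_\tau(\ell^0-sv)+sv$ has at $s=0$ the first derivative $O(\tau)$ and the second derivative $\tau D^2G(\ell^0)[v,v]+o(\tau)$. Hence $Q_\tau(v,-v)=\tau\Gamma+o(\tau)$. We can therefore fix $\tau>0$, independently of $J$, so that all $\pi_\nu$ are positive and
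\begin{equation}\label{eq:tau}
Q_\tau(v,-v)<0,\qquad Q_\tau(B)\ge-\tfrac12\sum_\nu\pi_\nu B_\nu^2\quad\text{for all }B .
\end{equation}
Let $b$ equal $v/J$ in each campaign of the first burst and $-v/J$ in each campaign of the second. Then \eqref{eq:H} gives $b^\top Hb=Q_\tau(v,-v)+O(1/J)$. Fix $J$ so large that this is negative.

\emph{Step 3: the gradients.} We have $\partial_{b_{\nu,k}}R(0)=-\pi_\nu<0$. At the profile $(0,b)$, let $y_\nu(b)$ be the opinion on Firm 1 with which the agent leaves the burst, and let $\rho_\nu(b)$ be the derivative of the revenue with respect to this opinion. (It plays the role of the agent influence power of \cite{varma}.) By \eqref{eq:burst}, $\rho_\nu(0)y_\nu(0)=\pi_\nu$ and
\begin{equation}\label{eq:da}
\partial_{a_{\nu,k}}R(0,b)=\rho_\nu(b)\Big[\prod_{l\ge k}(1+b_{\nu,l})^{-1}-\frac{y_\nu(b)}{1+b_{\nu,k}}\Big].
\end{equation}
In particular $\rho_\nu(0)>0$ and $\nabla_aR(0)>0$.

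\emph{Step 4: the kernel of $C$.} Differentiating \eqref{eq:da} at $0$ in the direction $b$ gives
\[
(Cb)_{\nu,k}=\rho_\nu(0)\Big[y_\nu(0)\,b_{\nu,k}-\sum_{l\ge k}b_{\nu,l}\Big]+\text{a term independent of }k .
\]
If $Cb=0$, subtracting consecutive equations yields
\[
b_{\nu,k+1}=-\frac{1-y_\nu(0)}{y_\nu(0)}\,b_{\nu,k},\qquad 1\le k<J .
\]
Each sequence $(b_{\nu,k})_k$ thus alternates in sign and is monotone in modulus, so $|B_\nu|\le\max_k|b_{\nu,k}|$. By \eqref{eq:H} and \eqref{eq:tau}, $b^\top Hb\ge\frac12\sum_\nu\pi_\nu\sum_kb_{\nu,k}^2$, which is positive unless $b=0$.
\end{IEEEproof}

\subsection{Nash equilibrium analysis for three or more firms}

In a duopoly, what one firm gains the other loses. With a third firm, a transfer of opinion from Firm $j$ to Firm $i$ may be worth more, or less, to $i$ than it costs $j$. The next lemma turns any such discrepancy into a coordination game. It uses the area rule familiar from nonholonomic control: a closed loop in two noncommuting inputs produces a second-order displacement proportional to the enclosed area.

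\begin{lemma}\label{lem:loop}
If every polyhedral game has at most one pure NE, then for all $x\in\X$, all agents $n,m$ and all firms $i\ne j$,
\begin{equation}\label{eq:merge}
D(f_{n,i}+f_{n,j})(x)[e_{m,i}-e_{m,j}]=0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that \eqref{eq:merge} fails at $x_0$, and put $\zeta=e_{m,i}-e_{m,j}$. Choose $w>0$ with $\sum_nw_nD(f_{n,i}+f_{n,j})(x_0)[\zeta]\ne0$. Let $\Phi_\tau$ be the flow of $f$, let $U_l(x)=\sum_nw_n\Phi_\tau(x)_{n,l}$, and set
\[
\rho_i=DU_i(x_0)[\zeta],\qquad\rho_j=-DU_j(x_0)[\zeta].
\]
By \eqref{eq:short}, $\rho_i\ne\rho_j$ for small $\tau>0$. Use the two-burst schedule from $x_0$, and give the other firms the action set $\{0\}$. The marginal revenues of Firms $i$ and $j$ from their own spending at $a=0$ do not depend on $J$, and they have positive limits as $\tau\to0$. Fix $\tau$ so that they are positive and $\rho_i\ne\rho_j$. There are then $\omega,\tilde\omega\in\R$ with
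\begin{equation}\label{eq:omega}
\rho_i\omega+w_m\tilde\omega=-1,\qquad\rho_j\omega+w_m\tilde\omega=1 .
\end{equation}

Choose smooth plane curves $(X,Y)$ and $(\tilde X,\tilde Y)$ on $[0,1]$ that start and end at the origin, with $\int X\,dY=\omega$ and $\int\tilde X\,d\tilde Y=\tilde\omega$. Define a direction $v_i\in\R^{2NJ}$ supported on Agent $m$: its entries are the increments over $J$ equal subintervals of $X$ in the first burst, and of $\tilde X$ in the second. Define $v_j$ likewise from $Y$ and $\tilde Y$.

Insert $a_i=\alpha_iv_i$ and $a_j=\alpha_jv_j$ in \eqref{eq:burst} and expand in $(\alpha_i,\alpha_j)$. The increments in each burst sum to zero. So, for any entering opinion $y$, the displacement has no linear term, and its quadratic term is
\[
\tfrac12\,y\sum_lS_l^2-\sum_lS_l\sum_{k\le l}\xi_k .
\]
For the first burst this tends, as $J\to\infty$, to
\[
-\int(\alpha_iXe_i+\alpha_jYe_j)(\alpha_i\,dX+\alpha_j\,dY)=-\alpha_i\alpha_j\,\omega\,(e_i-e_j).
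\]
For the second burst the limit is the same with $\tilde\omega$. Hence the quadratic terms of $R_i$ and $R_j$ tend to $-\alpha_i\alpha_j(\rho_i\omega+w_m\tilde\omega)$ and $\alpha_i\alpha_j(\rho_j\omega+w_m\tilde\omega)$, respectively. By \eqref{eq:omega}, both limits equal $\alpha_i\alpha_j$. For large $J$, therefore,
\begin{equation}\label{eq:coord}
D^2R_l(0)[v_i,v_j]>\big|D^2R_l(0)[v_l,v_l]\big|,\qquad l\in\{i,j\},
\end{equation}
where $v_l$ is regarded as a direction in the variables of Firm $l$. Fix such a $J$ and separate the dates, keeping \eqref{eq:coord} and the positivity of the marginal revenues.

For $l\in\{i,j\}$, let $\A_l=\{\varepsilon(|v_l|+\alpha_lv_l):|\alpha_l|\le1\}$, and let $\lambda_l=\nabla_{a_l}R_l$, evaluated at the midpoints of the two segments. For small $\varepsilon$ this is a polyhedral game. As $\varepsilon\to0$, uniformly in $(\alpha_i,\alpha_j)$,
\[
\varepsilon^{-2}\,\partial_{\alpha_i}u_i\longrightarrow\alpha_iD^2R_i(0)[v_i,v_i]+\alpha_jD^2R_i(0)[v_i,v_j],
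\]
and similarly for Firm $j$. By \eqref{eq:coord}, for small $\varepsilon$ each firm's best response to the endpoint $\pm1$ is the endpoint $\pm1$. So $(1,1)$ and $(-1,-1)$ are two distinct pure NE.
\end{IEEEproof}

Identity \eqref{eq:merge} is a pairwise form of reallocation-proofness \cite{ju}. For three firms it is the marginalization property, known to force linear opinion pooling \cite{mcconway,wagner}, and Step~1 below follows that classical argument. For more firms we assume that the rate at which a product unknown to everybody gains support does not depend on the opinions on the other products:
\begin{itemize}
\item[(S)] $f$ has a $C^1$ extension to a neighborhood of the closure $\overline\X$, and for each $i$ there is $s_i\in\R^N$ such that $f_{\cdot,i}(x)=s_i$ whenever $x\in\overline\X$ and $x_{\cdot,i}=0$.
\end{itemize}
Pure word of mouth corresponds to $s_i=0$.

\begin{theorem}\label{th:three}
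Let $M=3$, or let $M\ge4$ and assume (S). The following are equivalent, the number of campaigns being arbitrary:
\begin{itemize}
\item[(a)] there are a Laplacian $\mathbf L$ and vectors $s_1,\dots,s_M\in\R^N_{\ge0}$ such that
\begin{equation}\label{eq:taylor}
f_{\cdot,i}(x)=-\mathbf Lx_{\cdot,i}+s_i-\diag\big(\textstyle\sum_js_j\big)\,x_{\cdot,i}\qquad\text{for all }i;
\end{equation}
\item[(b)] every game is well posed;
\item[(c)] every polyhedral game has at most one pure NE.
\end{itemize}
\end{theorem}

Equation \eqref{eq:taylor} is Taylor's model \cite{taylor}, that is, DeGroot dynamics with constant external sources.

\begin{IEEEproof}
Under (a), $f_{\cdot,i}=Ax_{\cdot,i}+s_i$ with $A$ nonnegative off the diagonal. In log-opinions this field is
\begin{equation}\label{eq:affG}
G_n(\ell)=\sum_mA_{nm}e^{\ell_m-\ell_n}+s_{i,n}e^{-\ell_n},
\end{equation}
which is convex and cooperative. Lemmas \ref{lem:log} and \ref{lem:wp} give (b), and (b) implies (c). Assume (c), so that \eqref{eq:merge} holds, and fix an agent $n$.

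\emph{Step 1: affinity for three firms.} By \eqref{eq:merge}, $f_{n,3}=-(f_{n,1}+f_{n,2})$ is constant on each of the convex sets on which $x_{\cdot,3}$ is fixed. The same holds for the other two firms, so $f_{n,i}(x)=\varphi_i(x_{\cdot,i})$ for $C^1$ functions $\varphi_i$ on $(0,1)^N$. The sum $\varphi_1(y)+\varphi_2(y')+\varphi_3(\one-y-y')$ is constant, hence
\[
\nabla\varphi_1(y)=\nabla\varphi_3(\one-y-y')=\nabla\varphi_2(y')\qquad\text{if }y,y'>0,\ y+y'<\one .
\]
Any two values of $y$ admit a common $y'$. So the three gradients equal one constant vector $\rho$, and $f_{n,i}(x)-\rho^\top x_{\cdot,i}$ is constant for each $i$.

\emph{Step 2: affinity for more firms.} Under (S), identity \eqref{eq:merge} extends to $\overline\X$. Call Firm $i$ \emph{present} at $x$ if $x_{\cdot,i}\ne0$. Consider a face of $\overline\X$ on which only three given firms may be present. Their three components $f_{n,i}$ have a constant sum there, by (S). Step~1, continuity and (S) then give $f_{n,i}(x)=\rho^\top x_{\cdot,i}+s_{i,n}$ on this face. Two such faces that share two firms have the same $\rho$, as one sees on their intersection. So $\rho$ is the same for all of them.

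Put $r_i(x)=f_{n,i}(x)-\rho^\top x_{\cdot,i}-s_{i,n}$. It vanishes if Firm $i$ is absent, and also if at most three firms are present. We proceed by induction on the number of firms present. If $i\ne j$ are present, move the whole column $x_{\cdot,j}$ into $x_{\cdot,i}$. By \eqref{eq:merge} this leaves $r_i+r_j$ unchanged, and it reduces the number of firms present. Hence $r_i(x)+r_j(x)=0$ for every pair of present firms. As there are at least three of them, all $r_i(x)$ vanish.

\emph{Step 3: signs.} In both cases we have shown that $f_{\cdot,i}=Ax_{\cdot,i}+s_i$ with a common matrix $A$. From $\sum_if_{\cdot,i}=0$ we get $A\one=-\sum_is_i$. If $s_{i,n}<0$, a solution starting with $x_{\cdot,i}$ close to $0$ would leave $\X$. Thus $s_i\ge0$.

Suppose that $A_{nm}<0$ for some $m\ne n$. The vector $y=\one-x_{\cdot,2}$ satisfies $\dot y=Ay+\sum_{j\ne2}s_j$. When its rivals spend nothing, Firm 2 faces the same problem as in the duopoly that has this field as $h^{(1)}$. The corresponding $G^{(1)}$ has the form \eqref{eq:affG}, and $G^{(1)}_n$ is not convex in $\ell_m$. The proof of Theorem~\ref{th:many}, through Lemma~\ref{lem:bad}(i), provides data for which Firm 2 has two best responses to zero. Pricing out all other firms contradicts (c). So $\mathbf L=-A-\diag(\sum_is_i)$ is a Laplacian.
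\end{IEEEproof}

Assumption (S) cannot simply be omitted.

\begin{proposition}\label{prop:four}
For $M=4$ and $N=1$, there is a nonaffine polynomial $f$ for which every game has exactly one pure NE.
\end{proposition}
\begin{IEEEproof}
Drop the agent index, let $y=x_1+x_2$, and take
\[
\dot x_i=\tfrac14-x_i\pm\tfrac14\,y(1-y),
\]
with $+$ for $i=1,2$ and $-$ for $i=3,4$. The rates sum to zero and $\dot x_i\ge\frac3{16}-x_i$, so $\X$ is invariant. There are three ways to split the firms into two teams of two. By \eqref{eq:jump}, the team shares jump as in a duopoly whose actions are the teams' total spending. Between campaigns $\dot y=\frac12-y+\frac12y(1-y)$, while $x_1+x_3$ and $x_1+x_4$ follow $\dot y=\frac12-y$. Up to additive constants, the fields $G^{(i)}$ are $\frac12(e^{-\ell}\mp e^{\ell})$ and $\frac12e^{-\ell}$, all convex for $\ell<0$. By Lemma~\ref{lem:log}, a team's revenue is strictly convex in the total of the other team, and hence strictly concave in its own.

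Now $2R_i+W$ is the sum of the revenues of the three teams that contain $i$. So $R_i$ is concave in $a_i$, and a pure NE exists. For $a\ne a'$, the quantity
\[
2\sum_i(a_i-a_i')^\top\big(\nabla_{a_i}R_i(a)-\nabla_{a_i}R_i(a')\big)
\]
is the sum of the analogous two-player quantities for the three team duopolies. These are constant-sum and strictly concave-convex, so each term is nonpositive, and it is negative unless both team totals agree at $a$ and $a'$. The six team totals determine the profile, so the sum is negative. For two pure NE it would be nonnegative by \eqref{eq:foc}.
\end{IEEEproof}

\subsection{Reaching the NE}

Under condition (a) of any of the three theorems, the games in part (b) are socially concave: $u_i$ is convex in $a_{-i}$ and $\sum_iu_i/\gamma_i$ is concave. Best responses are unique. For such games, Ghosh \cite[Sec.~4.1]{ghosh}, extending \cite{hofbauer}, proves that the dynamics $\dot a_i=\mathrm{BR}_i(a_{-i})-a_i$ converges to the NE from every initial profile. The procedure proposed in \cite{varma} for finding the NE thus remains valid in all these cases.

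\section{Analysis of particular opinion dynamics}\label{sec:ex}

In this section $M=2$, and $y=x_{\cdot,1}$. The weights $\Omega_{nm}\ge0$, $m\ne n$, are arbitrary but not all zero.

\subsection{Averaging on a nonlinear scale}

Let the agents average $\psi(y_n)$ instead of $y_n$:
\begin{equation}\label{eq:scale}
\frac{d}{dt}\psi(y_n)=\sum_{m\ne n}\Omega_{nm}\big(\psi(y_m)-\psi(y_n)\big),\qquad\psi'(s)=s^{-p}(1-s)^{-q},
\end{equation}
where $p,q\in\R$. DeGroot dynamics is $p=q=0$. The case $p=q=1$ averages log-odds, which is the log-linear rule of social learning \cite{molavi}.

\begin{proposition}\label{prop:scale}
For \eqref{eq:scale}, (O) holds if and only if $p,q\ge0$ and $p+q\le2$. Condition (L) holds if and only if $p,q\ge0$, $2p+q\le2$ and $p+2q\le2$.
\end{proposition}
\begin{IEEEproof}
Let $u$ be the odds or the log-opinion, and let $\chi(u)$ be $\psi$ in this coordinate. Then $\dot u_n=\sum_m\Omega_{nm}g(u_n,u_m)$, with $g(u,v)=(\chi(v)-\chi(u))/\chi'(u)$. The field is convex (concave) exactly when $g$ is; for necessity, take all $u_m$ with $m\ne n$ equal. Since $g_{vv}=\chi''(v)/\chi'(u)$, convexity requires $\chi''\ge0$ and concavity requires $\chi''\le0$. In the cases below, a $\chi''$ that does not change sign either vanishes identically, and then $g$ is affine, or does not vanish at all. In the latter case put $\theta=\chi'/\chi''$. Using $(\theta\chi')'=(1+\theta')\chi'$, we compute
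\[
g_{uu}g_{vv}-g_{uv}^2=\frac{\chi''(v)}{\theta(u)^2\chi'(u)^2}\int_u^v\big(\theta'(u)-\theta'(s)\big)\chi'(s)\,ds .
\]
This is nonnegative for all $u,v$ if and only if $|\theta|$ is concave. (Compare the classical convexity criterion for quasi-arithmetic means \cite[Sec.~3.16]{hlp}.)

For the odds $u=z$, we have $-\chi''/\chi'=(p+(2-q)z)/(z(1+z))$, so the sign condition is $p\ge0$ and $q\le2$. Moreover
\[
|\theta|''=\frac{2p(p+q-2)}{(p+(2-q)z)^3}.
\]
Thus $F^{(1)}$ is concave if and only if $p\ge0$ and $p+q\le2$.

For $u=\log y$, we have $\chi''/\chi'=1-p+qz$, where $z=y/(1-y)$ increases with $u$. The sign condition is $p\le1$ and $q\ge0$. Moreover
\[
\theta'(u)=-\frac{qz(1+z)}{(1-p+qz)^2},\qquad
\frac{d\theta'}{dz}=-q\,\frac{1-p+(2-2p-q)z}{(1-p+qz)^3}.
\]
Thus $G^{(1)}$ is convex if and only if $q\ge0$ and $2p+q\le2$. The conditions for Firm 2 follow by exchanging $p$ and $q$.
\end{IEEEproof}

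On the symmetric family $p=q$, the range is $0\le p\le1$ for one-campaign games and $0\le p\le2/3$ for arbitrarily many campaigns. In particular, \cite[Th.~1]{varma} holds as stated under log-linear learning. Under the same dynamics, on every network with at least one link, some box game with several campaigns has no pure NE.

\subsection{Selection and bounded confidence}

\begin{proposition}\label{prop:other}
\begin{itemize}
\item[(i)] Let $\dot y_n=-(\mathbf Ly)_n+s_{1,n}(1-y_n)-s_{2,n}y_n+\sigma_ny_n(1-y_n)$, with $s_1,s_2\ge0$ and $\sigma\in\R^N$. Then (O) always holds, and (L) holds if and only if $-s_2\le\sigma\le s_1$.
\item[(ii)] Let $\dot y_n=\sum_m\Omega_{nm}\eta(y_m-y_n)$, where $\eta$ is $C^2$ on $(-1,1)$ and $d\,\eta(d)\ge0$ for all $d$. Then (L) holds if and only if $\eta$ is linear.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(i) We have
\[
F_n^{(1)}(z)=\sum_m\Omega_{nm}\Big(1+z_n-\frac{(1+z_n)^2}{1+z_m}\Big)+s_{1,n}(1+z_n)-s_{2,n}z_n(1+z_n)+\sigma_nz_n,
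\]
which is concave. Up to a constant, $G^{(1)}_n(\ell)=\sum_m\Omega_{nm}e^{\ell_m-\ell_n}+s_{1,n}e^{-\ell_n}-\sigma_ne^{\ell_n}$. The sum over $m$ is convex, and it is constant in the direction $\one$. So $G_n^{(1)}$ is convex exactly when $s_{1,n}e^{-\ell_n}\ge\sigma_ne^{\ell_n}$ for all $\ell_n<0$, that is, when $\sigma_n\le s_{1,n}$. For Firm 2, exchange $s_1$ and $s_2$ and change the sign of $\sigma$.

(ii) A linear $\eta$ gives DeGroot dynamics. Conversely, under (L) the function $g(u,v)=e^{-u}\eta(e^v-e^u)$ is convex on $(-\infty,0)^2$ and vanishes on the diagonal. For $t>0$, apply convexity to $(1-\delta)(u,v)+\delta(-t/\delta,-t/\delta)$ and let $\delta\to0$. This gives $g(u-t,v-t)\le g(u,v)$. Letting $t\to\infty$ yields $\eta'(0)d\le\eta(d)$ for $|d|<1$. Firm 2 has $-\eta(-d)$ in place of $\eta(d)$, which gives the reverse inequality.
\end{IEEEproof}

So any smooth discounting of distant opinions, however weak, destroys both existence and uniqueness in suitable games with sufficiently many campaigns.

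\section{Conclusion}

For two firms, the uniqueness theorem of \cite{varma} extends to two explicit classes of nonlinear opinion dynamics: one for a single campaign with arbitrary brand bias, and one for arbitrarily many campaigns. Outside each class, both existence and uniqueness fail in some game of the corresponding kind. With three firms and arbitrarily many campaigns, uniqueness in all games forces Taylor's affine model, and so it does with more firms under (S).

The converses choose the prices and the weights freely, and those of Theorems \ref{th:many} and \ref{th:three} use a number of campaigns that depends on $f$. We have not determined the exact class for a fixed number of campaigns without bias, for one price per firm, or for four or more firms without (S). Feedback strategies are a further open case.

\begin{thebibliography}{99}

\bibitem{varma}
V.~S. Varma, I.-C. Mor\u{a}rescu, S.~Lasaulce, and S.~Martin, ``Marketing resource allocation in duopolies over social networks,'' \emph{IEEE Control Systems Letters}, vol.~2, no.~4, pp. 593--598, 2018; arXiv:2011.08553.

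\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{Journal of the American Statistical Association}, vol.~69, no.~345, pp. 118--121, 1974.

\bibitem{rosen}
J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp. 520--534, 1965.

\bibitem{longterm}
V.~S. Varma, S.~Lasaulce, J.~Mounthanyvong, and I.-C. Mor\u{a}rescu, ``Allocating marketing resources over social networks: A long-term analysis,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~4, pp. 1002--1007, 2019.

\bibitem{christia}
F.~Christia, M.~Curry, C.~Daskalakis, E.~Demaine, J.~P. Dickerson, M.~Hajiaghayi, A.~Hesterberg, M.~Knittel, and A.~Milliff, ``Scalable equilibrium computation in multi-agent influence games on networks,'' in \emph{Proc. AAAI Conference on Artificial Intelligence}, 2021, pp. 5277--5285.

\bibitem{evendar}
E.~Even-Dar, Y.~Mansour, and U.~Nadav, ``On the convergence of regret minimization dynamics in concave games,'' in \emph{Proc. 41st ACM Symposium on Theory of Computing}, 2009, pp. 523--532.

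\bibitem{etesami}
S.~R. Etesami, ``Open-loop equilibrium strategies for dynamic influence maximization game over social networks,'' arXiv:2107.05138, 2021.

\bibitem{bastopcu}
M.~Bastopcu, S.~R. Etesami, and T.~Ba\c{s}ar, ``Online and offline dynamic influence maximization games over social networks,'' arXiv:2309.14317, 2023.

\bibitem{ghosh}
A.~Ghosh, ``Continuous best-response dynamics in concave games,'' arXiv:2612.39751, 2026.

\bibitem{luce}
R.~D. Luce, \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem{keller}
M.~Keller-Ressel, E.~Mayerhofer, and A.~G. Smirnov, ``On convexity of solutions of ordinary differential equations,'' arXiv:0910.2195, 2009.

\bibitem{rantzer}
A.~Rantzer and B.~Bernhardsson, ``Control of convex-monotone systems,'' in \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{ju}
B.-G. Ju, E.~Miyagawa, and T.~Sakai, ``Non-manipulable division rules in claim problems and generalizations,'' \emph{Journal of Economic Theory}, vol.~132, pp. 1--26, 2007.

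\bibitem{mcconway}
K.~J. McConway, ``Marginalization and linear opinion pools,'' \emph{Journal of the American Statistical Association}, vol.~76, no.~374, pp. 410--414, 1981.

\bibitem{wagner}
C.~Wagner, ``Allocation, Lehrer models, and the consensus of probabilities,'' \emph{Theory and Decision}, vol.~14, pp. 207--220, 1982.

\bibitem{taylor}
M.~Taylor, ``Towards a mathematical theory of influence and attitude change,'' \emph{Human Relations}, vol.~21, no.~2, pp. 121--139, 1968.

\bibitem{hofbauer}
J.~Hofbauer and S.~Sorin, ``Best response dynamics for continuous zero-sum games,'' \emph{Discrete and Continuous Dynamical Systems, Series B}, vol.~6, no.~1, pp. 215--224, 2006.

\bibitem{molavi}
P.~Molavi, A.~Tahbaz-Salehi, and A.~Jadbabaie, ``A theory of non-Bayesian social learning,'' \emph{Econometrica}, vol.~86, no.~2, pp. 445--490, 2018.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.

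\end{thebibliography}

\end{document}
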